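\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,geometry,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\NR}{\mathrm{nr}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TV}{TV}

\title{Confirmed Rescue and Sharp Overlap Exponents\\ for No-Rescue Means under Reversible Markov Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

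\begin{abstract}
A protocol may postpone rescue medication until a threshold crossing has been confirmed at later visits.
Positivity still fails, but patients are briefly seen untreated beyond the threshold.
We ask how long rescue must wait for the mean outcome without rescue to become estimable.
We assume a Markov untreated course whose kernels are within a constant factor of one reversible continuous-time process with log-Sobolev constant $\lambda\ge0$.
The baseline law must have bounded density relative to equilibrium and remain represented among patients who have not crossed.
A wait of $g\ge1$ out of $K$ visits then identifies the mean, and precision is governed by $\gamma=(1-e^{-\lambda g})/(1-e^{-\lambda K})$, read as $g/K$ when $\lambda=0$.
(i) A set of states with no-rescue probability $p$ is observed without rescue with probability at least a constant times $p^{1/\beta}$, for every $\beta<\gamma$, and $\gamma$ cannot be raised.
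This follows from a two-time inequality for reversible semigroups that needs no curvature bound and improves the exponent supplied by reverse hypercontractivity.
(ii) With $n$ patients and $M=n^{o(1)}$ states, where $M/\log n\to\infty$, the minimax error is $n^{-\min(\gamma,1/2)+o(1)}$.
(iii) In the same regime, this length is attained by a confidence interval whose coverage requires only the Markov property.
The wait needed there for the parametric exponent is half the follow-up when $\lambda=0$, and at most $\lceil(\log2)/\lambda\rceil$ visits, at any fixed horizon, when $\lambda>0$.
\end{abstract}

\section{Introduction}

A trial that rescues every patient who meets a clinical criterion never observes such a patient without rescue.
The mean outcome had rescue been withheld is nevertheless a common target \citep{ich,olarte}, and the g-formula does not identify it because positivity fails \citep{robins,petersen}.
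The criterion need not be a single reading, however.
It may require several consecutive abnormal values, or allow a fixed period for recovery.
The length of this wait is a design choice, and it is natural to ask what each additional visit of waiting buys.

One approach to the missing outcomes is to bound them, using their range \citep{horowitz} or smoothness \citep{khan}.
\citet{tamano} treats arbitrary deterministic, absorbing rescue rules.
That paper shows that the mean effects of withholding rescue at the triggering histories can take any values allowed by the outcome range, and derives sharp bounds from restrictions on them.
Waiting helps there only by reducing the number of patients rescued.
Its discussion raises the possible use of crossers who go unrescued and notes the selection problem that they create.
A wait written into the protocol produces such patients, with selection determined by recorded values.

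A second approach uses the Markov property, under which overlap is needed only for the current state and not for the whole history \citep{xie,kallus}.
When state overlap is weak, rates are expressed through a transfer exponent \citep{hanneke}, a tail bound on the density ratio \citep{mehrabi}, or the geometry of a function class \citep{mou}.
\citet{mehrabi} also derive their tail bound from mixing and a bounded ratio of action probabilities.
That ratio is infinite under deterministic rescue, so these results do not say which exponent, if any, a given wait produces.

The difficulty is that patients who wait $g$ visits must stand in for patients left untreated for $K$ visits.
One therefore needs to compare the probability of reaching a set at two different times.
Reverse hypercontractivity \citep{borell,mos} compares a finite time with equilibrium.
Here it yields the exponent $1-e^{-\lambda g}$, which vanishes as mean reversion weakens.
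\citet{saglam} proves a two-time inequality for symmetric chains in the opposite direction, bounding the later probability from below.
\citet[Theorem~1.1]{conforti} show that time multiplied by the entropic transport cost is increasing for reversible diffusions with curvature bounded below.
For those diffusions, part~(i) of our Theorem~\ref{thm:twotime} can be deduced from their formula.
Our proof borrows from both papers: it conditions the process at its two ends, uses the conserved energy of the resulting bridge, and bounds the end terms by entropy.

This paper makes three contributions.
First, we prove a two-time inequality for all reversible Markov semigroups, with or without jumps, and a stronger version under a log-Sobolev inequality.
Second, for Markov courses comparable to such a semigroup, and under two conditions on the baseline law, we obtain the sharp overlap exponent $\gamma$ of a wait of $g$ visits.
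It depends on neither the dimension of the state nor the size of the transition rates, and a Gaussian autoregression is least favorable.
Third, for subpolynomially many states we find the minimax exponent for estimation and for interval length, on either side of a transition at about $\log n$ states.
The estimators are standard; what is new is the exponent and the inequality behind it.

Section~\ref{sec:setup} states the model, Section~\ref{sec:structure} establishes overlap, and Section~\ref{sec:inference} derives rates.
Sections~\ref{sec:design} and~\ref{sec:discussion} give design calculations and limitations.
All proofs are in Appendix~\ref{app}.

\section{Problem setup}
\label{sec:setup}

This section defines waiting rules and states the restrictions on the untreated course.

\subsection{Observed data and waiting rules}

We consider $n$ independent patients from one arm; a contrast between randomized arms combines two such problems.
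Let $Z_0,\ldots,Z_K$ be a patient's states at baseline and at $K$ equally spaced visits had rescue been withheld.
They lie in a standard Borel space $\cX$.
Write $Z_{K+1}=Y^{\NR}\in[0,1]$ for the final no-rescue outcome.
The target is $\theta=\EE[Y^{\NR}]$, and $K$ is fixed.

A known set $\cS\subset\cX$ contains the safe states, and $Z_0\in\cS$.
For $0\le g<K$, define the times of first and of confirmed crossing by
\[
T_0=\min\{k\le K:Z_k\notin\cS\},\qquad
T_g=\min\{g<k\le K:Z_{k-g},\ldots,Z_k\notin\cS\},
\]
with $\min\emptyset=\infty$.
A \emph{rule with wait $g$} starts rescue at a known stopping time $T$ of the states such that
\begin{equation}
\label{eq:wait}
\{T_0+g>k\}\subseteq\{T>k\}\subseteq\{T_g>k\},\qquad k=0,\ldots,K.
\end{equation}
The two extremes are rescue $g$ visits after first crossing and rescue after $g+1$ consecutive unsafe readings.
Immediate rescue is $g=0$.

As in \citet{tamano}, the actual and untreated courses agree until rescue starts.
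Thus $Z_{k+1}$ is observed whenever $T>k$, for $k=0,\ldots,K$.
Data recorded after rescue are unrestricted.
The target and observed state distributions are
\[
\nu_k(A)=\PP(Z_k\in A),\qquad \mu_k(A)=\PP(Z_k\in A,\ T>k).
\]

\subsection{Untreated dynamics}

We first require the current state to summarize the past.

\begin{assumption}[Markov course]
\label{ass:markov}
The sequence $Z_0,\ldots,Z_{K+1}$ is Markov, with unknown kernels $P_0,\ldots,P_K$.
\end{assumption}

Set $m_{K+1}(y)=y$ and $m_k=P_km_{k+1}$, so that $\theta=\nu_0m_0$, where $\nu f=\int f\dd\nu$.
The event $\{T>k\}$ is determined by $Z_0,\ldots,Z_k$.
Hence the data identify $P_k(x,\cdot)$ for $\mu_k$-almost every $x$, whereas the target needs it for $\nu_k$-almost every $x$.

A \emph{reversible semigroup} is a family of Markov kernels $(R_t)_{t\ge0}$ acting as a strongly continuous self-adjoint semigroup on $L^2(\pi)$, for a probability measure $\pi$.
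Write $\langle\cdot,\cdot\rangle$ for the inner product, $\cE(f)=\lim_{h\downarrow0}\langle f,f-R_hf\rangle/h$ for the Dirichlet form, and $\Ent(f)=\pi(f\log f)-\pi f\log\pi f$.
The semigroup \emph{has log-Sobolev constant $\lambda\ge0$} if
\begin{equation}
\label{eq:lsi}
\lambda\Ent(f^2)\le4\cE(f)\qquad\text{for all }f\in L^2(\pi).
\end{equation}
The constant need not be the best one, and $\lambda=0$ is no restriction.

\begin{assumption}[Reversible reference dynamics]
\label{ass:rev}
For some $B\ge2$ and some reversible semigroup with log-Sobolev constant $\lambda\ge0$:
\begin{enumerate}[label=(\roman*)]
\item $B^{-1}R_1(x,\cdot)\le P_k(x,\cdot)\le BR_1(x,\cdot)$ for all $x$ and all $k<K$;
\item $\nu_0\le B\pi$;
\item $\PP(Z_j\in\cdot\,,\ T_0>j)\ge B^{-j}\nu_0$ for $j=1,\ldots,K$.
\end{enumerate}
\end{assumption}

The reference semigroup is unknown.
It may be any positive recurrent birth--death chain or scalar diffusion, or a gradient diffusion in any dimension.
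Condition~(i) lets the actual kernels vary between visits and be nonreversible.
Condition~(ii) limits how far from equilibrium the trial starts.
Condition~(iii) involves only the observed law on the safe side of the threshold.
The outcome kernel $P_K$ is arbitrary.

The results are stated in terms of
\begin{equation}
\label{eq:gamma}
\gamma=\frac{w(g)}{w(K)},\qquad
w(t)=\begin{cases}(1-e^{-\lambda t})/\lambda,&\lambda>0,\\ t,&\lambda=0.\end{cases}
\end{equation}

\section{Overlap from waiting}
\label{sec:structure}

This section compares transition probabilities at two times and converts the comparison into overlap between $\nu_k$ and $\mu_k$.

\subsection{A two-time inequality}

We show that what a reversible process does by a late time, it also does by an early time at a polynomial cost in probability.

\begin{theorem}[Two-time inequality]
\label{thm:twotime}
Let $(R_t)$ be a reversible semigroup, let $u,v\in L^2(\pi)$ be nonnegative, and put $F(t)=\langle u,R_tv\rangle$.
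\begin{enumerate}[label=(\roman*)]
\item For $0<s\le t$,
\[
F(t)\le(\|u\|_2\|v\|_2)^{1-s/t}F(s)^{s/t}.
\]
\item Suppose that \eqref{eq:lsi} holds with $\lambda>0$, and that $\pi u=1$, $u\le B$, and $v\le1$.
Then, for $0<\delta<s\le t$,
\[
F(t)^{w(t-\delta)}\le e^{c(t-s)}F(s)^{w(s-\delta)},\qquad c=\frac{\log B}{1-e^{-\lambda\delta}}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:twotime}.
For a stationary reversible process $(X_t)$, part~(i) implies that
\[
t\longmapsto t\log\PP(X_0\in A,\ X_t\in A')
\]
is nonincreasing for all measurable $A$ and $A'$.
Thus the small-time limit identified by \citet{hino} for diffusions is approached monotonically.
Part~(ii) replaces the ratio $s/t$ by a number arbitrarily close to $w(s)/w(t)$.
This exceeds both $s/t$ and the reverse-hypercontractive exponent $1-e^{-\lambda s}$ whenever $s<t$.

\subsection{The overlap exponent}

We next apply the inequality to patients who have not crossed by visit $k-g$.
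None of them can have been rescued by visit $k$.

\begin{theorem}[Overlap and identification]
\label{thm:overlap}
Let Assumptions~\ref{ass:markov} and~\ref{ass:rev} hold, and let the rule have wait $g\ge1$.
For every $\beta\in(0,\gamma)$, and also for $\beta=\gamma$ if $\lambda=0$, there is $C_0=C_0(B,K,\lambda,\beta)$ such that
\begin{equation}
\label{eq:overlap}
\nu_k(A)\le C_0\,\mu_k(A)^\beta\qquad\text{for all measurable }A\text{ and }k=0,\ldots,K.
\end{equation}
Consequently:
\begin{enumerate}[label=(\roman*)]
\item Every Markov course with the same observed law has the same $\theta$.
\item The ratio $W_k=\mathrm{d}\nu_k/\mathrm{d}\mu_k$ exists and satisfies $\mu_k(W_k>t)\le(C_0/t)^{1/(1-\beta)}$.
It lies in $L^2(\mu_k)$ if $\gamma>1/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:overlap}.
Under these assumptions, one confirmatory visit reduces the identified set to a point.
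Part~(ii) is the finite-horizon form of the weak distributional overlap of \citet{mehrabi}, obtained here without overlap of actions.
The following example shows that the exponent is sharp.

\begin{example}[Gaussian autoregression]
\label{ex:gauss}
Let $\cS=(-\infty,0]$ and $Z_{k+1}=\rho Z_k+\sqrt{1-\rho^2}\,\xi_k$, with independent standard normal $\xi_k$ and $\rho=e^{-\lambda/2}\in(0,1)$.
Let $Z_0$ be standard normal conditioned on $\cS$.
Assumption~\ref{ass:rev} holds with $B=2$.
For every rule with wait $g\ge1$, as $z\to\infty$,
\[
\nu_K(z,\infty)\ge\exp\Bigl\{-\frac{(1+o(1))z^2}{2(1-\rho^{2K})}\Bigr\},\qquad
\mu_K(z,\infty)\le g\exp\Bigl\{-\frac{z^2}{2(1-\rho^{2g})}\Bigr\}.
\]
Hence \eqref{eq:overlap} fails for every $\beta>\gamma$, and $W_K\notin L^2(\mu_K)$ if $\gamma<1/2$.
Letting $\rho\uparrow1$ shows that $g/K$ is sharp for the class with $\lambda=0$.
If $g=0$, then $\mu_K(0,\infty)=0<\nu_K(0,\infty)$, and $\theta$ is not identified.
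\end{example}

Appendix~\ref{pf:examples} verifies these claims.
With finitely many states there is also a linear bound, whose constant grows exponentially in their number.

\begin{proposition}[Few states]
\label{prop:few}
Under the conditions of Theorem~\ref{thm:overlap}, if $|\cX|=M$, then $\nu_k\le B^{2K}(K/g)^{M-1}\mu_k$ for $k=0,\ldots,K$.
\end{proposition}

The proof is in Appendix~\ref{pf:overlap}.

\section{Statistical inference}
\label{sec:inference}

This section turns overlap into error bounds and shows when their exponent is optimal.
Constants $C$ depend only on $B$, $K$, $\lambda$, and $\beta$.

\subsection{Sequential regression}

We begin with a bound for arbitrary regression fits on any state space.
Put $\hat m_{K+1}(y)=y$, and let $\hat m_k:\cX\to[0,1]$ be a fit of $\hat m_{k+1}(Z_{k+1})$ on $Z_k$ among patients with $T>k$.
Its squared error where data are observed is $e_k=\mu_k(\hat m_k-P_k\hat m_{k+1})^2$.

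\begin{proposition}[Transfer of regression error]
\label{prop:transfer}
Under the conditions of Theorem~\ref{thm:overlap}, for $0<\beta<\min(\gamma,1/2)$,
\[
|\nu_0\hat m_0-\theta|\le C\sum_{k=0}^Ke_k^\beta.
\]
\end{proposition}

The proof is in Appendix~\ref{pf:upper}.
Regressions with $\EE[e_k]\le n^{-1+o(1)}$ therefore have extrapolation error at most $n^{-\min(\gamma,1/2)+o(1)}$.

\subsection{Estimation and confidence intervals with finitely many states}

We now take $|\cX|=M$ and use no regression model.
For point estimation, split the sample into $K+2$ folds of size $\lfloor n/(K+2)\rfloor\ge1$.
For $k=K,\ldots,0$, let $\hat m_k(x)$ be the average of $\hat m_{k+1}(Z_{k+1})$ over patients in fold $k$ with $Z_k=x$ and $T>k$, or zero if there are none.
Let $\hat\theta$ be the average of $\hat m_0(Z_0)$ over the remaining fold.

For the interval, use the whole sample.
Let $N_k(x)$ count patients with $Z_k=x$ and $T>k$.
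Let $\hat P_k(x,\cdot)$ be the empirical law of their $Z_{k+1}$, chosen arbitrarily if $N_k(x)=0$.
Let $\hat\nu_0$ be the empirical baseline law, let $\hat\nu_{k+1}=\hat\nu_k\hat P_k$, and let $\tilde\theta$ be the mean of $\hat\nu_{K+1}$.
For $\alpha\in(0,1/2)$, set
\[
\ell=\log\frac{2^{M+1}(K+2)Mn}{\alpha},\qquad
\epsilon_*=\sqrt{\frac{\ell}{2n}},\qquad
\epsilon_k(x)=\min\Bigl\{1,\sqrt{\frac{\ell}{2N_k(x)}}\Bigr\},
\]
and
\[
\mathcal I_n=[\tilde\theta-\hat r,\ \tilde\theta+\hat r]\cap[0,1],\qquad
\hat r=\epsilon_*+\sum_{k=0}^K\hat\nu_k\epsilon_k.
\]
Neither procedure uses $B$, $\lambda$, or the reference semigroup.

\begin{theorem}[Upper bounds]
\label{thm:upper}
Let $|\cX|=M$ and let Assumption~\ref{ass:markov} hold.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-\alpha$, the interval $\mathcal I_n$ contains the targets of all Markov courses with the given observed law.
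\item If Assumption~\ref{ass:rev} also holds and $g\ge1$, then
\begin{align*}
\EE|\hat\theta-\theta|&\le C\{n^{-1/2}+(M/n)^\beta\},&&0<\beta<\gamma,\\
\EE|\mathcal I_n|&\le C(M\ell/n)^\beta,&&0<\beta<\min(\gamma,1/2).
\end{align*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:upper}.
Reversibility is thus needed for precision and plays no part in coverage.
If $\gamma>1/2$, then $\hat\theta$ has error $O(n^{-1/2})$ whenever $M\le n^b$ with $b<1-1/(2\gamma)$.

\subsection{Minimax exponents}

We finally show that no procedure has a better exponent when the number of states is subpolynomial.
Fix $B\ge2$, $\lambda\ge0$, and $1\le g<K$.
For each $M\ge2$, take $\cX=\{0,\ldots,M-1\}$, $\cS=\{x\le(M-1)/2\}$, and any rule with wait $g$.
Over all laws satisfying Assumptions~\ref{ass:markov} and~\ref{ass:rev}, let $\mathfrak R_n(M)$ be the minimax mean absolute error.
Let $\mathfrak L_n(M)$ be the minimax expected length of an interval that covers $\theta$ with probability at least $1-\alpha$ throughout this class.

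\begin{theorem}[Minimax exponents]
\label{thm:minimax}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $M_n/\log n\to\infty$ and $M_n=n^{o(1)}$, then $\mathfrak R_n(M_n)$ and $\mathfrak L_n(M_n)$ are both $n^{-\min(\gamma,1/2)+o(1)}$.
\item If $M_n=o(\log n)$, then both are $n^{-1/2+o(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:minimax}.
The lower bounds use a time-homogeneous birth--death chain and persist when its kernel is known.
The two laws that give the exponent $\gamma$ also lie, for large $n$, in the signed-budget class of \citet{tamano} for every partition and every fixed positive radius.
Adding those restrictions therefore does not improve this exponent.

\section{Design calculations}
\label{sec:design}

This section expresses the exponent as a required wait.
By \eqref{eq:gamma}, $\gamma\ge1/2$ exactly when $g\ge g_*$, where $g_*=K/2$ for $\lambda=0$ and otherwise
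\[
g_*=\frac1\lambda\log\frac{2}{1+e^{-\lambda K}}<\min\Bigl\{\frac K2,\frac{\log2}{\lambda}\Bigr\}.
\]
Without mean reversion, each visit of waiting adds $1/K$ to the exponent in Theorem~\ref{thm:minimax}(i) until half the follow-up is reached.
With mean reversion, the required wait stays bounded as follow-up lengthens, although the constants grow.
In terms of $\rho=e^{-\lambda/2}$, the autocorrelation in Example~\ref{ex:gauss}, one confirmatory visit suffices at every horizon if and only if $\rho\le1/\sqrt2$.
Table~\ref{tab} evaluates \eqref{eq:gamma} for eight visits.

\begin{table}[ht]
\centering
\caption{Overlap exponent $\gamma$ for $K=8$. The last row is the case $\lambda=0$.}
\label{tab}
\small
\begin{tabular}{@{}lrrrr@{}}
\toprule
$\rho$ & $g=1$ & $g=2$ & $g=3$ & $g=4$\\
\midrule
$0.7$ & $0.512$ & $0.762$ & $0.885$ & $0.945$\\
$0.8$ & $0.370$ & $0.607$ & $0.759$ & $0.856$\\
$0.9$ & $0.233$ & $0.422$ & $0.575$ & $0.699$\\
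$1$ & $0.125$ & $0.250$ & $0.375$ & $0.500$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

Under Assumptions~\ref{ass:markov} and~\ref{ass:rev}, the information gained by waiting is described by one exponent, which is the ratio of two conditional variances in a Gaussian autoregression.
It is the same for a fixed delay as for a confirmation rule, and it involves the threshold only through the assumptions.
These are statements about information; whether a given wait is safe is a clinical question.

The assumptions have distinct roles.
Without the Markov property, the range bounds of \citet{tamano} remain sharp for every rule considered here.
The property cannot be checked at histories that the protocol always rescues, and measurement error in the state will generally violate it.
Without reversibility, a steadily progressing disease can prevent uniformly consistent estimation for every $g<K$.
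Without Assumption~\ref{ass:rev}(iii), the overlap exponent can fall to $1/2$ or below even when $g/K$ is near one.
Appendix~\ref{pf:examples} gives both examples.

Several questions remain open.
We have not determined the subpolynomial factors, the transition at $M\asymp\log n$, or the minimax rate for polynomially many states.
Our constants can be exponential in $K$, and the interval is designed for its exponent and will be conservative at usual trial sizes.

\appendix
\section{Omitted proofs}
\label{app}

This appendix proves the results of Sections~\ref{sec:structure} and~\ref{sec:inference} and verifies the examples.

\subsection{Proof of Theorem~\ref{thm:twotime}}
\label{pf:twotime}

Both conclusions pass to $L^2$ limits, so we may assume that $u$ and $v$ are bounded and bounded away from zero.
In part~(i), truncate them.
In part~(ii), replace them by $(1-\varepsilon)u+\varepsilon$ and $(1-\varepsilon)v+\varepsilon$.

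Let $Q$ be the generator and $Q_h=(R_h-I)/h$.
The measure $\Pi_h(\mathrm dx,\mathrm dy)=\pi(\mathrm dx)R_h(x,\mathrm dy)/h$ is symmetric, and
\begin{equation}
\label{eq:form}
-\langle f,Q_hf'\rangle=\frac12\iint(f_x-f_y)(f'_x-f'_y)\dd\Pi_h,
\end{equation}
where subscripts $x,y$ denote evaluation.
We also use the entropy inequality: for a probability density $f$ and bounded $\chi$,
\begin{equation}
\label{eq:entropy}
\pi(f\chi)\le\Ent(f)+\log\pi(e^{\chi}).
\end{equation}

Fix $t>0$, and abbreviate $F=F(t)$ and $\eta=F'(t)/F(t)$.
For $0\le s\le t$, put
\[
\phi_s=R_su,\qquad\psi_s=R_{t-s}v,\qquad f_s=\phi_s\psi_s/F.
\]
By symmetry of the semigroup, $f_s$ is a probability density.
Define
\[
a(s)=\pi(f_s\log\phi_s),\qquad b(s)=\pi(f_s\log\psi_s),\qquad H(s)=\Ent(f_s)=a(s)+b(s)-\log F.
\]
The functions $\phi_s$ and $\psi_s$ take values in a fixed compact subinterval of $(0,\infty)$.
As maps into $L^2(\pi)$, they are continuous on $[0,t]$ and continuously differentiable on $(0,t)$, with derivatives $Q\phi_s$ and $-Q\psi_s$.
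Taylor's formula therefore justifies the chain rule for integrals of smooth functions of them.

\begin{lemma}[Bridge inequality]
\label{lem:bridge}
On $(0,t)$, we have $(b-a)'\ge2\eta+4\cE(\sqrt{f_s})\ge2\eta+\lambda H$.
\end{lemma}

\begin{proof}
Differentiate $F\cdot(b-a)=\pi\{\phi\psi\log(\psi/\phi)\}$ in $s$.
Since $\langle\psi,Q\phi\rangle=\langle\phi,Q\psi\rangle=F\eta$,
\begin{equation}
\label{eq:derivative}
F\cdot(b-a)'=\langle\psi Q\phi-\phi Q\psi,\log(\psi/\phi)\rangle-2F\eta.
\end{equation}
Replace $Q$ by $Q_h$ in the inner product.
Symmetry of $\Pi_h$ and the inequality $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$ show that it becomes
\begin{align*}
\frac12\iint(\psi_x\phi_y-\phi_x\psi_y)\log\frac{\psi_x\phi_y}{\phi_x\psi_y}\dd\Pi_h
&\ge2\iint\bigl(\sqrt{\psi_x\phi_y}-\sqrt{\phi_x\psi_y}\bigr)^2\dd\Pi_h.
\end{align*}
The last integrand equals
\[
\bigl(\sqrt{\phi_x\psi_x}-\sqrt{\phi_y\psi_y}\bigr)^2-(\phi_x-\phi_y)(\psi_x-\psi_y).
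\]
By \eqref{eq:form}, the lower bound is $-4\langle\sqrt{\phi\psi},Q_h\sqrt{\phi\psi}\rangle+4\langle\phi,Q_h\psi\rangle$.
As $h\downarrow0$, it tends to $4F\cE(\sqrt{f_s})+4F\eta$.
Substitute in \eqref{eq:derivative} and apply \eqref{eq:lsi}.
\end{proof}

The next lemma is reverse hypercontractivity \citep{borell,mos}.
We include the usual argument, which follows \citet{gross}, to cover general state spaces.
Write $\|f\|_p=(\pi f^p)^{1/p}$ for $p\ne0$ and $\|f\|_0=\exp\pi(\log f)$.

\begin{lemma}[Reverse hypercontractivity]
\label{lem:rhc}
If \eqref{eq:lsi} holds with $\lambda>0$ and $p(s)=1-e^{\lambda(s-\delta)}$, then $\|\phi_s\|_{p(s)}$ is nondecreasing in $s$.
\end{lemma}

\begin{proof}
For $p<1$, $p\ne0$, and $x,y>0$, Cauchy--Schwarz applied to $\int_y^xz^{p/2-1}\dd z$ gives
\[
-(x^{p-1}-y^{p-1})(x-y)\ge4(1-p)p^{-2}(x^{p/2}-y^{p/2})^2.
\]
By \eqref{eq:form} and \eqref{eq:lsi}, $\langle\phi^{p-1},Q\phi\rangle\ge\lambda(1-p)p^{-2}\Ent(\phi^p)$.
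Since $p'=-\lambda(1-p)$, for $s\ne\delta$ we obtain
\[
\frac{\mathrm d}{\mathrm ds}\log\|\phi_s\|_{p(s)}
=\frac{p'p^{-2}\Ent(\phi^p)+\langle\phi^{p-1},Q\phi\rangle}{\pi\phi^p}\ge0.
\]
The function is continuous at $s=\delta$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twotime}]
\emph{Part (i).}
Normalize $\|u\|_2=\|v\|_2=1$.
By \eqref{eq:entropy}, $2a(0)\le H(0)$ and $2b(t)\le H(t)$.
Hence
\begin{align*}
b(t)-a(t)&=2b(t)-H(t)-\log F\le-\log F,\\
a(0)-b(0)&=2a(0)-H(0)-\log F\le-\log F.
\end{align*}
Integrating Lemma~\ref{lem:bridge} gives $2t\eta\le-2\log F$.
Thus $\{t\log F(t)\}'\le0$ at every $t>0$, as required.

\emph{Part (ii).}
Let $t>\delta$, $p_0=1-e^{-\lambda\delta}$, and $\kappa=c-\log B\ge0$.
Since $1=\pi u\le B^{1-p_0}\pi u^{p_0}$, we have $\|u\|_{p_0}\ge e^{-\kappa}$.
For $s\in(\delta,t]$, put $\sigma=\lambda(s-\delta)/2$ and $q=e^{2\sigma}-1$.
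Lemma~\ref{lem:rhc} gives $\pi\phi_s^{-q}\le e^{q\kappa}$, and \eqref{eq:entropy} with $\chi=-q\log\phi_s$ then gives $H\ge-q(a+\kappa)$.
Define
\[
G=H-2(a+\kappa)=b-a-\log F-2\kappa.
\]
The last inequality says $(q+2)H\ge qG$, that is,
\begin{equation}
\label{eq:HG}
H\ge G\tanh\sigma.
\end{equation}
By Lemma~\ref{lem:bridge}, $G'\ge2\eta+\lambda G\tanh\sigma$, so $(G/\cosh^2\sigma)'\ge2\eta/\cosh^2\sigma$.
Moreover $G(\delta)\ge-2c$, because $H\ge0$ and $a\le\log B$.
Integrating, and from now on writing $\sigma=\lambda(t-\delta)/2$, we find
\[
G(t)\ge-2c\cosh^2\sigma+(4\eta/\lambda)\sinh\sigma\cosh\sigma.
\]
Since $b\le0$ and $\kappa\ge0$, inequality \eqref{eq:HG} yields
\[
-\log F=H(t)-a(t)-b(t)\ge\frac{H(t)+G(t)}2\ge\frac{e^\sigma}{2\cosh\sigma}\,G(t)
\ge-ce^{2\sigma}+\frac{\eta}{\lambda}(e^{2\sigma}-1).
\]
Multiplication by $e^{-2\sigma}=w'(t-\delta)$ gives $\{w(t-\delta)\log F(t)\}'\le c$ at every $t>\delta$.
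Integrate from $s$ to $t$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:overlap} and Proposition~\ref{prop:few}}
\label{pf:overlap}

For $k\le g$, \eqref{eq:wait} gives $T>k$, so $\mu_k=\nu_k$.
For $k>g$, it gives $\{T_0>k-g\}\subseteq\{T>k\}$.
The Markov property and Assumption~\ref{ass:rev}(i) and~(iii) then imply
\begin{equation}
\label{eq:sandwich}
\mu_k\ge B^{-(k-g)}\nu_0P_{k-g}\cdots P_{k-1}\ge B^{-k}\nu_0R_g,\qquad\nu_k\le B^k\nu_0R_k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Let $k>g$, $u=\mathrm d\nu_0/\mathrm d\pi\le B$, and $v=\1_A$, so that $F(t)=\nu_0R_t(A)\le1$.
If $\lambda=0$, Theorem~\ref{thm:twotime}(i) gives $F(k)\le\sqrt B\,F(g)^{g/K}$.
If $\lambda>0$, choose $\delta\in(0,1)$ with $w(g-\delta)/w(K-\delta)\ge\beta$ for every $g<K$ with $w(g)/w(K)>\beta$.
Theorem~\ref{thm:twotime}(ii) gives $F(k)\le e^{cK/w(1)}F(g)^\beta$.
In both cases \eqref{eq:sandwich} yields \eqref{eq:overlap}.

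In particular $\nu_k\ll\mu_k$.
Another Markov course with the same observed law has the same $\nu_0$, and its kernel at visit $k$ equals $P_k$ almost everywhere under $\mu_k$, hence under $\nu_k$.
By induction it has the same $\nu_{K+1}$, which proves~(i).
For~(ii), rearrange
\[
t\,\mu_k(W_k>t)\le\nu_k(W_k>t)\le C_0\,\mu_k(W_k>t)^\beta.
\]
The resulting tail exponent exceeds two when $\beta>1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Restrict to the support of $\pi$, which is closed under the dynamics and carries $\nu_0$.
For a nonempty subset $V$, let $p_t^V=\exp(tQ|_{V\times V})$.
We show by induction on $|V|$ that $t^{1-|V|}p_t^V(x,y)$ is nonincreasing in $t$.
For $x=y$, this holds because $Q|_{V\times V}$ is self-adjoint and nonpositive, so that $p_t^V(x,x)$ is itself nonincreasing.
For $x\ne y$, decomposition at the last exit from $x$ gives, with $V'=V\setminus\{x\}$,
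\[
t^{1-|V|}p_t^V(x,y)=\sum_{z\in V'}Q(x,z)\int_0^1p^V_{ts}(x,x)\;t^{1-|V'|}p^{V'}_{t(1-s)}(z,y)\dd s.
\]
Both factors in the integrand are nonnegative and nonincreasing in $t$, which completes the induction.
Hence $R_k\le(k/g)^{M-1}R_g$ for $k>g$, and \eqref{eq:sandwich} finishes the proof.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:transfer} and Theorem~\ref{thm:upper}}
\label{pf:upper}

For $|h|\le1$ and $\beta<\min(\gamma,1/2)$, \eqref{eq:overlap} and Chebyshev's inequality give
\begin{equation}
\label{eq:layer}
\nu_k|h|=\int_0^1\nu_k(|h|>t)\dd t\le\frac{C_0}{1-2\beta}\,(\mu_kh^2)^\beta.
\end{equation}
Proposition~\ref{prop:transfer} follows from this bound and the telescoping identity
\begin{equation}
\label{eq:telescope}
\nu_0\hat m_0-\theta=\sum_{k=0}^K\nu_k(\hat m_k-P_k\hat m_{k+1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Coverage.}
Let $\TV$ denote total variation, the largest difference in probability over all sets.
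Let $\Omega$ be the event that $\TV(\hat\nu_0,\nu_0)\le\epsilon_*$ and, for every $x$,
\[
\TV\{\hat P_k(x,\cdot),P_k(x,\cdot)\}\le\epsilon_k(x)\quad(k<K),\qquad
|(\hat P_K-P_K)m_{K+1}(x)|\le\epsilon_K(x).
\]
Given all histories through visit $k$, the successors of the $N_k(x)$ patients at $x$ are independent with law $P_k(x,\cdot)$.
By Hoeffding's inequality and a union bound over subsets of $\cX$, each of these at most $(K+2)M$ statements fails with probability at most $2^{M+1}e^{-\ell}$.
Thus $\PP(\Omega)\ge1-\alpha/n$.
On $\Omega$,
\[
|\tilde\theta-\theta|=\Bigl|(\hat\nu_0-\nu_0)m_0+\sum_{k=0}^K\hat\nu_k(\hat P_k-P_k)m_{k+1}\Bigr|\le\hat r.
\]
A row with $\mu_k(x)=0$ has radius one almost surely, and all other rows are identified.
The same event therefore serves every Markov course with the given observed law.

\emph{Length.}
On $\Omega$, $\TV(\hat\nu_{k+1},\nu_{k+1})\le\TV(\hat\nu_k,\nu_k)+\nu_k\epsilon_k$ for $k<K$.
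Hence $\hat\nu_k\epsilon_k\le\epsilon_*+\sum_{j\le k}\nu_j\epsilon_j$, and
\begin{equation}
\label{eq:length}
\EE|\mathcal I_n|\le\frac\alpha n+2(K+2)\Bigl\{\epsilon_*+\sum_{k=0}^K\EE[\nu_k\epsilon_k]\Bigr\}.
\end{equation}
We have $\epsilon_k(x)^2\le\ell/\{N_k(x)+1\}$, and the binomial count satisfies $\EE[1/\{N_k(x)+1\}]\le1/\{n\mu_k(x)\}$.
Therefore
\begin{equation}
\label{eq:eps}
\EE[\mu_k\epsilon_k^2]\le M\ell/n.
\end{equation}
Combine \eqref{eq:layer}, Jensen's inequality, and \eqref{eq:length}.
The claimed bound follows when $M\ell\le n$ and is trivial otherwise.

\emph{Estimation.}
We may assume $M\le n$ and, after increasing $\beta$ slightly if necessary, $\beta\ne1/2$.
Let $n'$ be the fold size.
The last fold contributes $\EE|\hat\theta-\nu_0\hat m_0|\le(n')^{-1/2}$.
Consider term $k$ in \eqref{eq:telescope}, and let $N(x)$ be the counts in fold $k$.
Condition on the folds that determine $\hat m_{k+1}$ and on the histories through visit $k$ in fold $k$.
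The term then has mean at most $\nu_k(N=0)$ in absolute value, and variance at most $\sum_{x:N(x)>0}\nu_k(x)^2/N(x)$.
By \eqref{eq:overlap} and Jensen's inequality,
\[
\EE[\nu_k(N=0)]\le C_0\Bigl[\sum_x\mu_k(x)\{1-\mu_k(x)\}^{n'}\Bigr]^\beta\le C_0(M/n')^\beta.
\]
Next, $\EE[N(x)^{-1};N(x)>0]\le\min[1,2/\{n'\mu_k(x)\}]$.
For any $t>0$, the expected conditional variance is thus at most
\[
\nu_k(W_k>t)^2+\frac2{n'}\int_0^t\nu_k(W_k>z)\dd z.
\]
Theorem~\ref{thm:overlap} gives $\nu_k(W_k>z)\le\min\{1,Cz^{-\beta/(1-\beta)}\}$.
For $\beta<1/2$, the choice $t=n^{1-\beta}$ bounds the display by $Cn^{-2\beta}$.
For $\beta>1/2$, letting $t\to\infty$ bounds it by $C/n$.
Take square roots and sum over $k$.
\end{proof}

\subsection{Verification of the examples}
\label{pf:examples}

Two facts are used here and in the minimax proof.

\begin{lemma}[Homogeneous courses]
\label{lem:hom}
Suppose that $P_k=R_1$ for all $k<K$, where $(R_t)$ is a Markov semigroup.
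\begin{enumerate}[label=(\roman*)]
\item For every rule with wait $g$ and every $D\subseteq\cX\setminus\cS$, we have $\mu_K(D)\le\sum_{j=1}^g\sup_{x\in\cS}R_j(x,D)$.
\item If the semigroup is reversible, $\pi(\cS)\ge1/2$, $\nu_0=\pi(\cdot\mid\cS)$, and $R_1(x,\cS)\ge1/2$ on $\cS$, then conditions (i)--(iii) of Assumption~\ref{ass:rev} hold with $B=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $T>K$ and $Z_K\in D$, then \eqref{eq:wait} forces $Z_{K-j}\in\cS$ for some $1\le j\le g$.
This proves~(i).
In~(ii), only condition~(iii) needs proof.
Time reversal gives
\[
\PP(Z_j\in A,\ T_0>j)=\int_A\PP_x(Z_1,\ldots,Z_j\in\cS)\,\nu_0(\mathrm dx)\ge2^{-j}\nu_0(A).\qedhere
\]
\end{proof}

\paragraph{Example~\ref{ex:gauss}.}
The Ornstein--Uhlenbeck generator $(\lambda/2)(f''-xf')$ satisfies \eqref{eq:lsi} \citep{gross}, and Lemma~\ref{lem:hom}(ii) applies.
Given $Z_0=x$, the state $Z_j$ is normal with mean $\rho^jx$ and variance $1-\rho^{2j}$.
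Lemma~\ref{lem:hom}(i) gives the upper bound on $\mu_K$, and restriction to $-1\le Z_0\le0$ gives the lower bound on $\nu_K$.
If $W_K$ were square integrable, Cauchy--Schwarz would give \eqref{eq:overlap} at $k=K$ with $\beta=1/2$.

\paragraph{Reversibility is needed.}
Let $\cS=\{0\}$, $Z_0=0$, and $P_k=R_1$ for the following chain on the cycle $0\to1\to\cdots\to M-1\to0$.
State $0$ is left at rate $1/(2K)$, and every other state at rate $L=(M-1)/(2K)$.
Then $\pi(0)=1/2$, and conditions (i)--(iii) hold with $B=2$, but the chain is not reversible.
Put $D=\{x\ge(g+1/2)L\}$.
Within time $g$, the number of jumps is dominated by a Poisson variable with mean $gL$.
Lemma~\ref{lem:hom}(i) therefore gives $\mu_K(D)\le ge^{-c'M}$ for some $c'>0$ and all large $M$.
A patient who leaves $0$ before time $1/4$ is in $D$ at visit $K\ge g+1$ with probability tending to one, so $\nu_K(D)$ is bounded away from zero.
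If $M/\log n\to\infty$, the outcomes $Y^{\NR}=0$ and $Y^{\NR}=\1_D(Z_K)$ cannot be distinguished asymptotically, although their means stay apart.

\paragraph{Condition (iii) is needed.}
Take safe states $0,1$ and an unsafe state $2$, with $\pi=(1/2-\varepsilon,\varepsilon,1/2)$ and $\nu_0=\pi(\cdot\mid\cS)$.
State $0$ is absorbing.
Within $\{1,2\}$, the state is redrawn from $\pi(\cdot\mid\{1,2\})$ at rate $\log(1/\varepsilon)$.
This chain is reversible and, with $P_k=R_1$, satisfies conditions (i) and~(ii).
As $\varepsilon\to0$, we have $\nu_K(2)\sim2\varepsilon$ and $\PP(Z_j=1)\le6\varepsilon^2$ for $j\ge1$.
Escaping rescue in state $2$ requires $Z_j=1$ for some $j\ge K-g\ge1$, so $\mu_K(2)\le6g\varepsilon^2$.
Thus \eqref{eq:overlap} cannot hold uniformly with $\beta>1/2$.

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{pf:minimax}

\emph{Upper bounds.}
In both regimes $M\ell=n^{o(1)}$.
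Part~(i) follows from Theorem~\ref{thm:upper} by letting $\beta\uparrow\min(\gamma,1/2)$.
In part~(ii), Proposition~\ref{prop:few} gives $\nu_k\le n^{o(1)}\mu_k$ uniformly over the class.
Cauchy--Schwarz, \eqref{eq:eps}, and \eqref{eq:length} then give $\EE|\mathcal I_n|\le n^{-1/2+o(1)}$.
On $\Omega$, both $\theta$ and $\tilde\theta$ lie in $\mathcal I_n$, so $\tilde\theta$ has the same rate.

\emph{A least favorable chain.}
Take $\lambda'=\lambda$ if $\lambda>0$, and any $\lambda'>0$ otherwise.
Put $v_t=1-e^{-\lambda't}$ and $d=M-1$.
Consider $d$ independent signs, each flipping at rate $\lambda'/4$, and let $(R_t)$ describe the number of positive signs.
This is the Ehrenfest birth--death chain, reversible under the $\operatorname{Bin}(d,1/2)$ law $\pi$.
The two-point inequality $\Ent(f^2)\le\{f(1)-f(-1)\}^2/2$ and its tensorization \citep{gross} give \eqref{eq:lsi} with constant $\lambda'$.

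Set $P_k=R_1$ for $k<K$ and $\nu_0=\pi(\cdot\mid\cS)$.
From a state $x\le d/2$, pair each positive sign with a negative one.
After one time unit, the sum over each pair is symmetric about zero, and each unpaired sign is stochastically smaller than a fair sign.
Hence $R_1(x,\cS)\ge1/2$, and Lemma~\ref{lem:hom}(ii) places the chain in the class.

Write $U_k=(2Z_k-d)/\sqrt d$.
Given $U_0$, the variable $U_j-e^{-\lambda'j/2}U_0$ is a sum of independent centered terms, each bounded by $2/\sqrt d$, with total variance $v_j$.
In regime~(i), fix $\varepsilon>0$, let $z^2=2(1+\varepsilon)v_g\log n$, and let $D$ be the set of states with $U\ge z$.
Then $z\to\infty$ and $z/\sqrt d\to0$.
Bernstein's inequality and Lemma~\ref{lem:hom}(i) give
\begin{equation}
\label{eq:hidden}
\mu_K(D)\le g\exp\Bigl\{-\frac{z^2}{2v_g+4z/(3\sqrt d)}\Bigr\}=n^{-1-\varepsilon+o(1)}.
\end{equation}

For the reverse direction we use Kolmogorov's lower exponential bound \citep[Lemma~8.1]{ledoux}.
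It states that for each $\zeta>0$ there are $C_\zeta,c_\zeta>0$ with the following property.
If $S$ is a finite sum of independent centered variables bounded by $b$, with variance $v$, then
\[
\PP(S>y)\ge\exp\{-(1+\zeta)y^2/(2v)\}\qquad\text{whenever }C_\zeta\sqrt v\le y\le c_\zeta v/b.
\]
Chebyshev's inequality and symmetry give $\PP(-2\le U_0\le0)\ge3/4$.
Applying the bound conditionally on $U_0$ in this range, with $y=z+2$, yields
\begin{equation}
\label{eq:visible}
\nu_K(D)\ge n^{-(1+\varepsilon)v_g/v_K-o(1)}.
\end{equation}

\emph{Two-point comparisons.}
Suppose two laws in the class have targets $\Delta$ apart, and their observed $n$-sample laws are at total variation distance $\tau$.
Every estimator then has mean absolute error at least $\Delta(1-\tau)/2$ under one of them.
Under the first law, a valid interval contains both targets with probability at least $1-2\alpha-\tau$, so its expected length is at least $\Delta(1-2\alpha-\tau)$.

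Use the chain above under both laws, hold the state fixed after rescue, and set all rescued outcomes to zero.
First compare $Y^{\NR}=0$ with $Y^{\NR}=\1_D(Z_K)$.
The two records differ only if $Z_K\in D$ and $T>K$.
By \eqref{eq:hidden}, $\tau\le n\mu_K(D)\to0$, while $\Delta=\nu_K(D)$ satisfies \eqref{eq:visible}.
Letting $\varepsilon\downarrow0$, and also $\lambda'\downarrow0$ if $\lambda=0$, gives the lower bound $n^{-\gamma-o(1)}$ in regime~(i).

Next let $Y^{\NR}$ be independent of the states and Bernoulli, with mean $1/2$ or $1/2+c'n^{-1/2}$.
For small $c'>0$, Pinsker's inequality gives $\tau\le(1-2\alpha)/2$.
This yields a lower bound of order $n^{-1/2}$ in both regimes and completes the proof.\hfill$\square$

To verify the remark after the theorem, partition the rescued patients into cells of probability $p_j$.
Let $t_j$ be the expectation of the no-rescue outcome minus the rescued outcome, restricted to cell $j$.
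In the first comparison $0\le t_j\le p_j$, and $\sum_{j:p_j>0}t_j^2/p_j\le\sum_jt_j\le\nu_K(D)\to0$.
These are the sign and budget restrictions of \citet{tamano}.

\end{document}
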